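# ISOTONIC RESPONSE SURFACE ESTIMATION IN THE PRESENCE OF CORRELATION: A SHARP THRESHOLD FOR ERROR REDUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that a monotone response surface is simulated at $m$ points, and that the estimates obey a joint central limit theorem whose covariance matrix is positive definite and consistently estimated. Lim and Glynn (2006) showed that for $m=2$, covariance-weighted isotonic regression does not increase the asymptotic mean square error at either point. We prove that for $m\le 4$, under any partial order and any such covariance matrix, it stochastically reduces the limiting absolute error of every linear functional of the surface. The same holds for any $m$ if the asymptotically relevant constraints have rank at most three. Whenever the rank is four or more, stochastic reduction fails for some covariance matrix. The positive result comes from a tail bound for projections of Gaussian vectors onto convex sets. That bound also shows that the asymptotic mean square error is never inflated by a factor greater than $\max(1,m/4)$.

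## 1 INTRODUCTION

Simulations run at different parameter values are often correlated by design, most commonly through common random numbers. When the response surface is monotone, Lim and Glynn (2006) recommend projecting the vector of estimates onto the monotone vectors, in the metric defined by the estimated covariance matrix. It is then natural to ask whether this step can harm the estimate at an individual point. Their Theorem 4 shows that with two points it cannot, as measured by asymptotic mean square error.

For independent normal estimates on a totally ordered set, the question is settled. Lee (1981) proved that the mean square error is reduced at every point, and Kelly (1989) proved that the absolute error is stochastically reduced. Hwang and Peddada (1994) treat further orders with diagonal covariance matrices, and introduce different estimators for the non-diagonal case.

For arbitrary covariance matrices, the best general result known to us allows two inequality constraints. Rueda and Salvador (1995) show that the restricted Gaussian maximum likelihood estimator then reduces the mean square error of every linear functional. Freyberger and Kappenberg (2026, Theorem 3.4) give the corresponding guarantee in a local asymptotic setting. These results cover three totally ordered points. Comparisons of concentration probabilities were obtained by Rueda, Salvador, and Fernández (1997) for one constraint, and were pursued for convex restrictions by Iwasa and Moritani (2002).

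More is known for special cones. For the orthant with independent errors, mean square error is reduced for all linear functionals exactly when the dimension is at most four (Shinozaki and Chang 1999). See Fernández, Rueda, and Salvador (1999, 2000) for related work on circular cones and orthants.

This paper determines exactly when stochastic error reduction holds for all positive definite covariance matrices. The answer depends only on the rank $n$ of the constraints that are tight or nearly tight: it holds if and only if $n\le3$. Compared with the two-constraint theorems, the positive result allows any number of constraints of rank three, and replaces squared error by any non-decreasing function of absolute error. To our knowledge, the case of rank three is new even for squared error.

Section 2 sets out the assumptions and the limit distribution of the isotonic estimator. Section 3 proves the main tail bound, which applies at every rank. Section 4 deduces error reduction for $n\le3$, and Section 5 proves the converse. Section 6 gives a five-point example in which even the mean square error increases.

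## 2 PROBLEM FORMULATION AND LIMIT DISTRIBUTION

Let $\theta_1,\dots,\theta_m$ be distinct points of $R^d$, and let $\preccurlyeq$ be the coordinatewise order. Put
$$\mathcal R=\{(i,j): i\ne j,\ \theta_i\preccurlyeq\theta_j\},\qquad \mathcal M=\{z\in R^m: z_i\le z_j \text{ for } (i,j)\in\mathcal R\}.$$
With computer budget $c$, the simulation returns a "conventional" estimator $\alpha_c$ of the vector $\mu_c\in\mathcal M$ of true responses. Ordinarily $\mu_c=(\alpha(\theta_1),\dots,\alpha(\theta_m))^T$ for a fixed non-decreasing surface $\alpha(\cdot)$. We allow $\mu_c$ to depend on $c$ in order to cover differences in response that are as small as the simulation error. As $c\to\infty$, we assume the following.

**A1.** $c^{1/2}(\alpha_c-\mu_c)\Rightarrow Z$, where $Z$ is $N(0,\Gamma)$.

**A2.** A symmetric estimator $\Gamma_c$ satisfies $\Gamma_c\Rightarrow\Gamma$.

**A3.** $\Gamma$ is positive definite.

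**A4.** $c^{1/2}(\mu_{c,j}-\mu_{c,i})\to\delta_{ij}\in[0,\infty]$ for each $(i,j)\in\mathcal R$.

For a fixed surface, A1–A3 are the assumptions of Lim and Glynn (2006), and A4 holds automatically with $\delta_{ij}\in\{0,\infty\}$.

For a nonempty closed convex set $K$, let $\Pi_K^\Gamma z$ be the minimizer of $(z-w)^T\Gamma^{-1}(z-w)$ over $w\in K$. We omit the superscript when $\Gamma=I$. The isotonic estimator is
$$\widehat\alpha_c=\Pi^{\Gamma_c}_{\mathcal M}\alpha_c .$$
It may be defined arbitrarily when $\Gamma_c$ is not positive definite, an event whose probability tends to zero.

We write $K_j\to K$ if every point of $K$ is a limit of points $w_j\in K_j$, and every cluster point of any sequence $w_j\in K_j$ belongs to $K$.

**Lemma 1** *Let $K_j\to K$ be closed convex sets containing $0$. If $z_j\to z$ and $\Gamma_j\to\Gamma$, with all matrices positive definite, then $\Pi_{K_j}^{\Gamma_j}z_j\to\Pi_K^\Gamma z$.*

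**Proof** Comparison with the feasible point $0$ shows that the minimizers are bounded. Any cluster point $w$ lies in $K$. Given $w'\in K$, compare the $j$th minimizer with points $w_j'\in K_j$ tending to $w'$. In the limit, the objective at $w$ is at most that at $w'$. Hence $w=\Pi_K^\Gamma z$. □

The next result is of a standard kind; compare Geyer (1994).

**Proposition 1** *Under A1–A4, $c^{1/2}(\widehat\alpha_c-\mu_c)\Rightarrow W=\Pi_K^\Gamma Z$, where*
$$K=\{w\in R^m: w_i-w_j\le\delta_{ij}\text{ for }(i,j)\in\mathcal R\}. \tag{1}$$

**Proof** The scaled error is the $\Gamma_c$-projection of $c^{1/2}(\alpha_c-\mu_c)$ onto $K_c=c^{1/2}(\mathcal M-\mu_c)$. By A4, cluster points of sequences in $K_c$ lie in $K$. Let $u_i$ be the sum of the coordinates of $\theta_i$, so that $u_i<u_j$ for $(i,j)\in\mathcal R$. If $w\in K$ and $\epsilon>0$, then $w+\epsilon u\in K_c$ for large $c$. Thus $K_c\to K$. Now apply Lemma 1 and the extended continuous mapping theorem. □

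Form a graph on $\{1,\dots,m\}$ by joining $i$ and $j$ whenever $(i,j)\in\mathcal R$ and $\delta_{ij}<\infty$. Define the *rank* of the problem by
$$n=m-(\text{number of connected components of this graph}). \tag{2}$$
The vectors that are constant on each component form a subspace $L$ of codimension $n$, and $K+L=K$. We always have $n\le m-1$. For a fixed surface with $d=1$, the rank is the number of adjacent pairs of points with equal responses.

As in Lim and Glynn (2006), "asymptotic mean square error" refers to second moments of the limit $W$.

## 3 CORRELATED SIMULATIONS ACROSS THE POINTS

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail function, and put $\sigma_a=(a^T\Gamma a)^{1/2}$. For a standard normal vector $Y$ in $R^k$, define
$$V_k=\tfrac12\,(Y_1+\|Y\|).$$

**Theorem 1** *Let $Z$ be $N(0,\Gamma)$ with $\Gamma$ positive definite. Let $K\subset R^m$ be any closed convex set such that $0\in K$ and $K+L=K$ for a subspace $L$ of codimension $n$. Put $W=\Pi_K^\Gamma Z$ and $k=\max(n,3)$. Then, for all $a\ne0$ and $x>0$,*
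$$P(|a^TW|>x\sigma_a)\le P(V_k>x). \tag{3}$$
*Consequently,*
$$E(a^TW)^2\le \max\Big(1,\frac{n+1}{4}\Big)\,a^T\Gamma a. \tag{4}$$

For the isotonic estimator, the factor in (4) is at most $\max(1,m/4)$.

The variable $V_k$ has a geometric meaning. The Euclidean projection of $Y$ onto a convex set containing $0$ lies in the ball with diameter $[0,Y]$, and $V_k$ is the largest first coordinate in that ball. This bounds each tail separately. The substance of (3) is that the two tails together obey the same bound.

The proof uses three lemmas.

**Lemma 2** *For $k\ge3$, $V_k$ has density $2\varphi(v)\rho_k(v)$ on $(0,\infty)$, where $\rho_k$ is non-decreasing and $\rho_3\equiv1$. Moreover, $EV_k^2=(k+1)/4$.*

**Proof** The pair $T=Y_1$, $R=\|(Y_2,\dots,Y_k)\|$ has density proportional to $r^{k-2}e^{-(t^2+r^2)/2}$. Substitute $t=v-u$ and $r=2\sqrt{uv}$ with $u,v>0$, so that $v$ is the value of $V_k$. The Jacobian is $(u+v)/\sqrt{uv}$. With $j=(k-3)/2$, the density of $V_k$ is therefore proportional to
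$$\int_0^\infty (uv)^j(u+v)e^{-(u+v)^2/2}\,du .$$
For $j=0$ this equals $e^{-v^2/2}$. For $j>0$, integration by parts and the substitution $w=uv$ give
$$j\,e^{-v^2/2}\int_0^\infty w^{j-1}e^{-w-w^2/(2v^2)}\,dw,$$
and the last integral increases with $v$. The second moment follows from $E[Y_1\|Y\|]=0$. □

Fix $x>0$ and $\lambda\ge0$. For $r\ge0$, let
$$g(r)=\max_{0\le u\le\lambda}(ur-xu^2)=\begin{cases}r^2/(4x), & r\le 2x\lambda,\\ \lambda r-x\lambda^2, & r\ge 2x\lambda,\end{cases}$$
and define
$$D=\{(t,r): r\ge 0,\ \ t>x-g(r)\ \text{ or }\ t<-x-\lambda r-x\lambda^2\}.$$
The two conditions on $t$ are mutually exclusive because $g(r)\le\lambda r$. Thus, for $T$ standard normal,
$$B(r):=P((T,r)\in D)=\bar\Phi(x-g(r))+\bar\Phi(x+\lambda r+x\lambda^2).$$

**Lemma 3** *Suppose that $r\ge0$ and*
$$f^2+\xi^2\le tf+r\xi,\qquad \xi\le\lambda f. \tag{5}$$
*If $|f|>x$, then $(t,r)\in D$.*

**Proof** Put $u=\xi/f$. If $f>x$, then $u\le\lambda$ and $t+ur\ge f(1+u^2)>x(1+u^2)$. Hence $t>x-(ur-xu^2)\ge x-g(r)$. The last step is also valid for $u<0$, since $g\ge0$.

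If $f<-x$, then $u\ge\lambda$ and $t+ur\le f(1+u^2)<-x(1+u^2)$. Hence $t<-x-\lambda r-x\lambda^2$. □

**Lemma 4** *Let $k\ge3$. Let $R'$ have a density on $(0,\infty)$ proportional to $q(r)r^{k-2}e^{-r^2/2}$, where $q\ge0$ is non-increasing. Then $EB(R')\le P(V_k>x)$.*

**Proof** Write $G=P(V_k>x)$.

*Step 1: the case $q\equiv1$.* Take $(T,R)$ as in the proof of Lemma 2. We must show that $P((T,R)\in D)\le G$. Write $(T,R)=S(\cos\gamma,\sin\gamma)$ with $0\le\gamma\le\pi$. Then $\tau=\cos\gamma$ is independent of $S$, and has density proportional to $(1-\tau^2)^{(k-3)/2}$ on $[-1,1]$.

Condition on $S$. Put $b=x/S$, and write $\lambda=\tan\eta$ with $0\le\eta<\pi/2$. For $u=\tan\zeta$,
$$\frac{T+uR}{S(1+u^2)}=\cos\zeta\cos(\gamma-\zeta)=\frac{\cos\gamma+\cos(\gamma-2\zeta)}2=:H(\zeta).$$
It follows that $(T,R)\notin D$ if and only if
$$\max_{0\le\zeta\le\eta}H(\zeta)\le b\quad\text{and}\quad H(\eta)\ge-b. \tag{6}$$
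If $b\ge1$, then (6) always holds. If $b<1$, we claim that it holds for all $\tau$ in some subinterval of $[-1,1]$ of length $2b$.

Suppose first that $\cos^2\eta\le b<1$. We always have $H(\zeta)\le(1+\tau)/2$, and
$$H(\eta)=\cos^2\eta\cos\gamma+\cos\eta\sin\eta\sin\gamma\ge-\cos^2\eta .$$
So (6) holds for $\tau\in[-1,2b-1]$.

Suppose next that $b<\cos^2\eta$. Write $b=\cos\eta\cos\psi$ with $\eta<\psi<\pi/2$, and consider
$$\eta+\psi\le\gamma\le\pi+\eta-\psi .$$
These angles lie in $(2\eta,\pi)$, so the maximum in (6) is attained at $\zeta=\eta$. They also satisfy $|\cos(\gamma-\eta)|\le\cos\psi$, so $|H(\eta)|\le b$ and (6) holds. The corresponding interval of $\tau$ has length $\cos(\eta+\psi)+\cos(\psi-\eta)=2b$. This proves the claim.

The density of $\tau$ is even and non-increasing in $|\tau|$. Hence no subinterval of $[-1,1]$ of length $2b$ has smaller probability than $[-1,2b-1]$. Since $V_k=S(1+\tau)/2$, that interval is exactly the event $\{V_k\le x\}$. Averaging over $S$ gives
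$$EB(R)\le G. \tag{7}$$
The choice $\lambda=0$, for which $B\equiv2\bar\Phi(x)$, yields
$$2\bar\Phi(x)\le G. \tag{8}$$

*Step 2: general $q$.* By (8), we may assume that $\lambda>0$. For $0<r\le2x\lambda$,
$$B'(r)=\frac r{2x}\,\varphi\Big(x-\frac{r^2}{4x}\Big)-\lambda\,\varphi(x+\lambda r+x\lambda^2).$$
The logarithm of the ratio of the first term to the second has derivative
$$\frac1r+\frac r2-\frac{r^3}{8x^2}+\lambda x+\lambda^2r+x\lambda^3 .$$
This is positive, because $r^3/(8x^2)\le x\lambda^3$. For $r\ge2x\lambda$,
$$B'(r)=\lambda\big[\varphi(x+x\lambda^2-\lambda r)-\varphi(x+x\lambda^2+\lambda r)\big]>0 .$$
So $B$ first decreases and then increases.

Since $B(0)\le2\bar\Phi(x)\le G$, the set $\{r: B(r)\le G\}$ is an interval starting at $0$. Its right endpoint $r_0$ is positive by (7). If $r_0=\infty$, there is nothing more to prove. Otherwise $(B(r)-G)(q(r)-q(r_0))\le0$ for all $r>0$, and so
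$$E\big[(B(R)-G)\,q(R)\big]\le q(r_0)\,\big(EB(R)-G\big)\le0 .$$
Dividing by $Eq(R)$ completes the proof. □

**Proof of Theorem 1** We first show that, for $k\ge3$,
$$P(|e^T\Pi_CY|>x)\le P(V_k>x) \tag{9}$$
whenever $C\subset R^k$ is closed and convex, $0\in C$, $e$ is a unit vector, and $Y$ is standard normal in $R^k$.

*Step 1: reduction to polytopes.* Choose polytopes $C_j$ that contain $0$ in their interiors and lie within Hausdorff distance $1/j$ of $C\cap\{\|z\|\le j\}$. Then $C_j\to C$. By Lemma 1 and Fatou's lemma, it suffices to prove (9) for each $C_j$. We therefore assume that $C$ is a polytope with $0$ in its interior. After a rotation, $e$ is the first coordinate vector. Write $Y=(T,X)$ and $\Pi_CY=(F,X^*)$, where $T$ and $F$ are scalars.

*Step 2: conditioning on the central section.* The section
$$M=\{y\in R^{k-1}:(0,y)\in C\}$$
is a polytope with $0$ in its interior. If $X\in M$, then $\Pi_C$ fixes $(0,X)$. Since $\Pi_C$ is non-expansive, $|F|\le|T|$. By (8), the conditional probability of $\{|F|>x\}$ given such an $X$ is at most $P(V_k>x)$.

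If $X\notin M$, write
$$X=p+R'\omega,\qquad p=\Pi_MX,\quad \|\omega\|=1,\quad R'>0 .$$
The complement of $M$ is partitioned according to the face of $M$ whose relative interior contains $p$. For a face of codimension $l\in\{1,\dots,k-1\}$, the corresponding piece is the orthogonal product of that relative interior and the $l$-dimensional normal cone, with the apex removed.

Use polar coordinates in the normal cone. They show that, given $(p,\omega)$, the density of $R'$ is proportional to
$$r^{l-1}e^{-hr-r^2/2},\qquad h=p^T\omega .$$
Here $h>0$, because $\omega$ is an outer normal to $M$ at $p$ and $0$ is interior to $M$. This density has the form required in Lemma 4, with $q(r)=r^{l-k+1}e^{-hr}$. Furthermore, $T$ is standard normal and independent of $(p,\omega,R')$.

*Step 3: reduction to the plane.* Fix $(p,\omega)$ and put $\xi=\omega^T(X^*-p)$. Since $(0,p)\in C$, the variational inequality for the projection gives
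$$\|\Pi_CY-(0,p)\|^2\le\big(Y-(0,p)\big)^T\big(\Pi_CY-(0,p)\big).$$
As $\xi^2\le\|X^*-p\|^2$, it follows that
$$F^2+\xi^2\le TF+R'\xi .$$

Now consider the planar convex set
$$C'=\{(s,\ \omega^T(y-p)):(s,y)\in C\}.$$
It contains the origin. It contains no point $(0,v)$ with $v>0$, because $\omega$ is an outer normal to $M$ at $p$. Hence it has a supporting line at the origin. The point $(0,-h)$ is interior to $C'$, being the image of the interior point $0$ of $C$ under a surjective affine map. The supporting half-plane therefore has the form $\{(s,v):v\le\lambda s\}$, for a real number $\lambda$ that depends only on $(p,\omega)$. In particular, $\xi\le\lambda F$.

If $\lambda<0$, replace $(T,F,\lambda)$ by $(-T,-F,-\lambda)$. This preserves both inequalities, the value of $|F|$, and the conditional law of $(T,R')$. So we may take $\lambda\ge0$, and (5) holds. Lemmas 3 and 4 give
$$P(|F|>x\mid p,\omega)\le E[B(R')\mid p,\omega]\le P(V_k>x).$$
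This proves (9).

*Step 4: general $\Gamma$ and $L$.* We have $W=\Gamma^{1/2}\Pi_{\Gamma^{-1/2}K}(\Gamma^{-1/2}Z)$. In suitable orthonormal coordinates, $\Gamma^{-1/2}K=C\times R^{m-n}$, where $C\subset R^n$ is closed, convex, and contains $0$. If $n<3$, we enlarge $C$ to $C\times R^{3-n}$ by adding unused coordinates. Then $a^TW/\sigma_a$ has the law of
$$\beta F+\sqrt{1-\beta^2}\,N$$
for some $\beta\in[0,1]$. Here $F=e^T\Pi_CY$ is as in (9), and $N$ is an independent standard normal variable.

The function $v\mapsto P(|\beta v+\sqrt{1-\beta^2}N|>x)$ is even and non-decreasing in $|v|$. So (9) and Lemma 2 give
$$P(|a^TW|>x\sigma_a)\le P\big(|\beta V_k+\sqrt{1-\beta^2}N|>x\big)=E\big[\rho_k(|N_0|)\,I(|N_1|>x)\big],$$
where $N_0,N_1$ are jointly normal, each standard, with correlation $\beta$. Because $\rho_k$ is non-decreasing,
$$\big(\rho_k(|N_0|)-\rho_k(x)\big)\big(I(|N_0|>x)-I(|N_1|>x)\big)\ge0 .$$
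The two indicators have the same mean. Taking expectations therefore yields
$$E\big[\rho_k(|N_0|)I(|N_1|>x)\big]\le E\big[\rho_k(|N_0|)I(|N_0|>x)\big]=P(V_k>x).$$
This is (3). Multiplying by $2x$ and integrating over $x>0$ gives (4). □

## 4 ISOTONIC REGRESSION FOR AT MOST FOUR POINTS

By Lemma 2, $V_3$ is distributed as the absolute value of a standard normal variable. Up to rank three, the bound in Theorem 1 is thus the error distribution of the conventional estimator.

**Theorem 2** *Assume A1–A4. Suppose that $m\le4$ or, more generally, that the rank (2) satisfies $n\le3$. Let $W$ be the limit in Proposition 1. Then, for every $a\in R^m$,*
$$P(|a^TW|>x)\le P(|a^TZ|>x)\qquad\text{for all }x>0. \tag{10}$$
*In particular:*

*(i) $E\,\ell(|a^TW|)\le E\,\ell(|a^TZ|)$ for every non-decreasing $\ell:[0,\infty)\to[0,\infty)$.*

*(ii) $\Gamma-EWW^T$ is positive semidefinite, so that $EW_i^2\le\Gamma_{ii}$ for $1\le i\le m$.*

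*(iii) For $a\ne0$ and $z>0$,*
$$\liminf_{c\to\infty}P\Big(|a^T(\widehat\alpha_c-\mu_c)|\le z\,(a^T\Gamma_ca/c)^{1/2}\Big)\ge1-2\bar\Phi(z).$$

Theorem 4 of Lim and Glynn (2006) is the diagonal part of (ii) for two points with equal responses. Part (iii) says that the usual confidence interval can be recentered at the isotonic estimate without loss of asymptotic coverage.

**Proof** Inequality (10) is (3) with $k=3$. It implies (i), and (ii) is the case $\ell(v)=v^2$. By Proposition 1 and A2,
$$\frac{|a^T(\widehat\alpha_c-\mu_c)|}{(a^T\Gamma_ca/c)^{1/2}}\Rightarrow\frac{|a^TW|}{\sigma_a}.$$
The lower limit in (iii) is therefore at least $P(|a^TW|<z\sigma_a)$. Letting $x\uparrow z\sigma_a$ in (10) shows that this is at least $1-2\bar\Phi(z)$. □

There is also a finite-budget version. Suppose that $m\le4$, that $\alpha_c$ is exactly $N(\mu_c,\Gamma/c)$, and that the projection uses the true positive definite $\Gamma$. Theorem 1 then applies to $K=c^{1/2}(\mathcal M-\mu_c)$, and gives stochastic error reduction for every $c$ and every monotone $\mu_c$.

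## 5 ISOTONIC REGRESSION FOR LARGER NUMBERS OF POINTS

We next show that the rank condition cannot be relaxed for any arrangement of the points or any pattern of ties.

**Theorem 3** *Let $K$ be given by (1), with rank $n\ge1$, and fix $i\in\{1,\dots,m\}$. For positive definite $\Gamma$, let $Z$ be $N(0,\Gamma)$ and $W=\Pi^\Gamma_KZ$.*

*(i) If $n\ge4$, there exist $\Gamma$ and $x>0$ such that $P(|W_i|>x)>P(|Z_i|>x)$.*

*(ii) The worst-case ratio of mean square errors satisfies*
$$\frac12+\frac{n-1}{2\pi}\ \le\ \sup_\Gamma\frac{EW_i^2}{\Gamma_{ii}}\ \le\ \max\Big(1,\frac{n+1}4\Big).$$

Together with Theorem 2, part (i) shows that the error at a given point is stochastically reduced for all $\Gamma$ if and only if $n\le3$. Part (ii) shows that the linear growth in (4) is of the correct order.

The proof chooses $\Gamma$ so that $K$ resembles an orthant. The lower bound in (ii) is then the orthant value that underlies the result of Shinozaki and Chang (1999). We claim no novelty for the behavior of the orthant itself.

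**Proof** The subspace $L$ of Section 2 contains the vector $\mathbf 1$ of ones. It therefore has a complementary subspace $J$ inside $\{w:w_i=0\}$. Write $K=K_0+L$ with $K_0=K\cap J$.

The recession cone $C_0$ of $K_0$ is obtained by replacing each finite $\delta_{jl}$ with $0$. It is polyhedral, and it is pointed because $J\cap L=\{0\}$. It has nonempty interior in $J$, since the $J$-component of the vector $u$ in the proof of Proposition 1 satisfies all its constraints strictly. Moreover $C_0\subset K_0$, and $K_0$ is the sum of $C_0$ and a polytope.

Choose faces $\{0\}=F_0\subset F_1\subset\dots\subset F_n=C_0$ with $\dim F_j=j$, and choose $v_j\in F_j\setminus F_{j-1}$. Let $\ell_j$ be a linear functional that is non-negative on $C_0$, vanishes there exactly on $F_{j-1}$, and satisfies $\ell_j(v_j)=1$. Since $\ell_j(v_l)=0$ for $l<j$, the $v_j$ form a basis of $J$. There is also a finite $\kappa$ such that every $\ell_j\ge-\kappa$ on $K_0$.

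For $\epsilon>0$, put
$$K_\epsilon=\Big\{y\in R^n:\sum_{j=1}^n\epsilon^{\,j-n-1}y_jv_j\in K_0\Big\}.$$
This set contains $[0,\infty)^n$. Applying $\ell_j$ shows that each $y\in K_\epsilon$ satisfies
$$y_j+\sum_{l>j}\epsilon^{\,l-j}\ell_j(v_l)\,y_l\ge-\kappa\,\epsilon^{\,n+1-j}.$$
Hence $K_\epsilon\to[0,\infty)^n$ as $\epsilon\downarrow0$.

Fix a unit vector $e\in R^n$ and a basis $u_1,\dots,u_{m-n}$ of $L$. Define an invertible matrix $A_\epsilon$ by
$$A_\epsilon y=\sum_{j=1}^ny_j\big(\epsilon^{\,j-n-1}v_j+e_j\mathbf 1\big)+\epsilon\sum_{l=1}^{m-n}y_{n+l}u_l .$$
Then $A_\epsilon^{-1}K=K_\epsilon\times R^{m-n}$. Take $\Gamma=A_\epsilon A_\epsilon^T$ and $Z=A_\epsilon Y$, with $Y$ standard normal in $R^m$. Writing $Y'=(Y_1,\dots,Y_n)^T$ and $U=\sum_lY_{n+l}(u_l)_i$, we obtain
$$Z_i=e^TY'+\epsilon U,\qquad W_i=e^T\Pi_{K_\epsilon}Y'+\epsilon U .$$
By Lemma 1 and the bound $\|\Pi_{K_\epsilon}Y'\|\le\|Y'\|$,
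$$Z_i\to e^TY',\qquad W_i\to Q:=\sum_{j=1}^ne_j\max(Y_j,0),$$
almost surely and in mean square.

For (ii), take $e_j=n^{-1/2}$ for all $j$. Then $EQ^2=1/2+(n-1)/(2\pi)$, which gives the lower bound. The upper bound is (4).

For (i), take $e=(\frac12,\frac12,\frac12,\frac12,0,\dots,0)^T$. Then $Q\ge0$ and $EQ=\sqrt{2/\pi}=E|e^TY'|$, so
$$\int_0^\infty\big[P(Q>x)-2\bar\Phi(x)\big]\,dx=0 .$$
Since $P(Q=0)=1/16$, the integrand is negative near $0$. It must therefore be positive at some $x>0$. Neither limit law has an atom at this $x$, so (i) holds for small $\epsilon$. □

For general convex sets, the constant $1/4$ in (4) cannot be lowered. Let $Y=(T,X)$ be standard normal in $R^n$, and let $C=\{(t,y):\|y\|\le t\}$. On the event $\{|T|\le\|X\|\}$, the first coordinate of $\Pi_CY$ is $(T+\|X\|)/2$. Its second moment is therefore at least $(n/4)P(|T|\le\|X\|)$, and this probability tends to one as $n\to\infty$.

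## 6 A NUMERICAL EXAMPLE WITH FIVE POINTS

For squared error, Theorems 2 and 3 show that reduction holds for all $\Gamma$ when $n\le3$, and fails for some $\Gamma$ when $n\ge5$. The orthant gives no counterexample when $n=4$. The following design does, so the bound $m\le4$ is also best possible in Theorem 2(ii).

**Example 1** Take a constant surface and the five points $(0,0)$, $(1,3)$, $(2,2)$, $(3,1)$, $(4,4)$. Let $N,T,X_1,X_2,X_3$ be independent standard normal variables, and let
$$Z=\big(N,\ N+\tfrac T2+X_1,\ N+\tfrac T2+X_2,\ N+\tfrac T2+X_3,\ N+T\big)^T .$$
In these coordinates, monotonicity leaves $N$ free and restricts $(T,X)$ to the cone
$$C=\{(t,y):|y_j|\le t/2,\ 1\le j\le3\}.$$
Thus $W_5=N+F$, where $F$ is the first coordinate of $\Pi_C(T,X)$. Since $\Gamma_{55}=2$ and $EW_5^2=1+EF^2$, it suffices to show that $EF^2>1$.

A nonzero face of $C$ is specified by a set $A\subset\{1,2,3\}$ of size $l$, together with signs $s_j$ for $j\in A$, through the equations $s_jy_j=t/2$. The projection onto its linear span has first coordinate
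$$F_A=\frac{T+\frac12\sum_{j\in A}s_jX_j}{1+l/4}=\frac{2U}{\sqrt{l+4}},$$
where $U$ is standard normal. Up to a null set, $\Pi_C(T,X)$ lies in the relative interior of this face exactly when
$$U>0,\qquad |X_j|<\frac{U}{\sqrt{l+4}}\ \ (j\notin A),\qquad s_jX_j-\frac{F_A}2>0\ \ (j\in A).$$
The $l$ variables in the last group are independent of $U$ and of $(X_j)_{j\notin A}$, and have common correlation $-1/(l+3)$. By the classical normal orthant formulas, the probability $O_l$ that they are all positive is
$$O_0=1,\quad O_1=\frac12,\quad O_2=\frac14-\frac{\arcsin(1/5)}{2\pi},\quad O_3=\frac18-\frac{3\arcsin(1/6)}{4\pi}.$$
Hence
$$EF^2=\sum_{l=0}^3\binom3l2^l\,O_l\,\frac4{l+4}\,M_{3-l}\Big(\frac1{\sqrt{l+4}}\Big), \tag{11}$$
where $M_j(b)=E[U^2(1-2\bar\Phi(bU))^j;\,U>0]$.

Let $p_j(b)=E[(1-2\bar\Phi(bU))^j;\,U>0]$. Integration by parts gives $M_j=p_j+bp_j'$. The $p_j$ for $j\le2$ are the Gaussian measures of a half-line, a wedge, and a square cone:
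$$p_0=\frac12,\qquad p_1(b)=\frac{\arctan b}{\pi},\qquad p_2(b)=\frac1\pi\arcsin\frac{b^2}{1+b^2}.$$
Therefore $M_0=1/2$, and
$$M_1\Big(\frac1{\sqrt6}\Big)=\frac1\pi\Big(\arctan\frac1{\sqrt6}+\frac{\sqrt6}7\Big),\qquad M_2\Big(\frac1{\sqrt5}\Big)=\frac1\pi\Big(\arcsin\frac16+\frac13\sqrt{\frac57}\Big).$$
Finally, Jensen's inequality gives $1-2\bar\Phi(u/2)\ge(2\pi)^{-1/2}ue^{-u^2/24}$ for $u>0$, so
$$M_3\Big(\frac12\Big)\ge\frac1{4\pi^2}\int_0^\infty u^5e^{-5u^2/8}\,du=\frac{(8/5)^3}{4\pi^2}.$$
The terms $l=0,1,2,3$ of (11) thus exceed $0.103$, $0.343$, $0.409$, and $0.194$, respectively. It follows that $EW_5^2>2.049>\Gamma_{55}$. □

We have not determined which other problems of rank four admit an increase in mean square error. In particular, for five totally ordered points with equal responses, stochastic reduction fails for some $\Gamma$ and the mean square error ratio is at most $5/4$. We leave open whether that ratio can exceed one.
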